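\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{{\bf #1.}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\noise}{\mathcal{N}}
\newcommand{\soft}{\operatorname{soft}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Almost-Linear-Time Tracking of Diffusion Networks\\ Whose Edges Last a Constant Number of Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
News, behaviors and diseases spread over hidden networks that keep changing while we watch them. Inferring a sparse network of $N$ nodes takes order $\log N$ cascades, and the known guarantees need the network to stand still for that long. In this article, we show that a bounded-degree network can be tracked efficiently even if every edge lasts only a \emph{constant} number of cascades, provided that new edges join nearby nodes, as in triadic closure. Given the initial network, our online algorithm runs in almost linear time and errs at any given node with small probability, uniformly over an infinite horizon. Without the initial network, the edges can still be inferred, but we prove that statistics of degree up to a power of $N$ cannot match the distinguishing power that such inference provides. This is evidence that a rapidly changing network is easy to follow and hard to find.
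\end{abstract}

\section{Introduction}
\label{sec:intro}

Records of diffusion usually say when each individual adopted a story, a product or a virus, and omit who passed it on. The network inference problem is to recover the hidden edges from a collection of such records, called cascades \citep{netinf,netrate}.

\citet{multitree} identified the regime in which this problem is most pressing. Real networks are both large and short-lived, so an algorithm has to be fast and has to work with the few cascades that occur before the edges change. They proposed a greedy algorithm for a likelihood that sums over all propagation trees. However, no method that infers each snapshot separately can go very far in this direction. Naming one neighbor takes $\log N$ bits, while a cascade may carry only a constant number of bits per node. We therefore ask: \emph{can a network be followed efficiently when none of its edges lives long enough to be inferred on its own?}

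\xhdr{Our approach to network tracking}
We use the fact that social networks rewire mostly locally. For example, about 85\% of the new links studied by \citet{weng} close a triangle. The obvious way to exploit this is to look for new edges near the current estimate. The difficulty is that, with a constant number of cascades, a constant fraction of the edges is missed. An edge created from a missed edge may lie outside the search region, and so may the edges created from that one. The losses can compound at every step.

Our algorithm keeps an estimate of the whole history of the network and revises it. A past edge is restored when the edges that descend from it explain the later cascades well. We prove that the errors form small clusters in space and time, that each cluster can be repaired separately, and that the search for repairs never makes the clusters large. The score that guides the search is the all-trees objective with a correction for the time during which a node stays uninfected.

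\xhdr{Related work}
For a fixed network of bounded degree, $O(\log N)$ cascades suffice under various assumptions \citep{netrapalli,abrahao,daneshmand,pouget}, and $\Omega(\log N)$ are necessary \citep{netrapalli,park}. \textsc{InfoPath} \citep{infopath} handles changing networks by discounting old cascades, and has no recovery guarantee. Time-varying graphical models are commonly estimated in a similar way, by smoothing over a window \citep{zhou}. To our knowledge, no earlier guarantee for diffusion networks allows edge lifetimes that stay bounded as $N$ grows.

Our analysis borrows from coding theory. The union bound over connected error clusters follows \citet{kovalev}. Accepting a local change only when its gain is proportional to its size, and then studying all the places ever touched, follows \citet{fawzi}. Revising past decisions in the light of later data is the principle behind tree codes \citep{schulman}. In those works the decoder knows the geometry of the code. Here the geometry is the unknown, and a wrong estimate distorts it.

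Our main result is that a constant edge lifetime suffices for online tracking in almost linear time (Theorem~\ref{thm:main}). It covers directed and undirected networks and exponential, power-law and Rayleigh transmission, and it needs no incoherence or correlation decay. The algorithm must be given the initial network, or one initial quiet period of $O(\log N)$ cascades. We show that this requirement is not statistical (Theorem~\ref{thm:cold}), and we give a low-degree lower bound indicating that it is computational (Theorem~\ref{thm:hard}).

Section~\ref{sec:formulation} sets up the model and the tracking problem, and Section~\ref{sec:proposed} presents the algorithm. Section~\ref{sec:evaluation} proves its accuracy and examines the assumptions. Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}
\label{sec:formulation}

We first describe the cascades, then the way the network may change, and finally what a tracker has to output.

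\xhdr{Data}
Independent cascades $\mathbf t^1,\mathbf t^2,\dots$ on $N\ge2$ nodes arrive one at a time. The entry $t_v^c\in[0,\infty]$ is the infection time of node $v$. Cascade $c$ spreads over a hidden network $G_c$, and $G_0$ is the initial network. The sequence $(G_c)$ is fixed in advance. The networks are all directed or all undirected; in the second case each end of an edge is a parent of the other. Distances ignore directions, and every node has at most $\Delta$ incident edges.

\xhdr{Pairwise transmission likelihood}
A cascade has at most one source, which is infected at time $0$. An infected node transmits to each child independently with probability $\beta>0$, after a delay with density $f$. An external source also reaches each node independently at rate $\varepsilon\ge0$. Let $h(t)=\beta f(t)/(1-\beta\int_0^tf)$ for $t>0$, and $h(t)=0$ otherwise. An uninfected node with parent set $S$ then has infection intensity
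\begin{equation}
\lambda^S(t)=\varepsilon+\sum_{u\in S}h(t-t_u).
\end{equation}
We assume that $h$ and $\varepsilon$ are known and that $h$ is bounded. Boundedness holds for exponential delays and for power-law delays with a positive minimum. When $\beta<1$ it holds for every bounded density, including the Rayleigh density.

\xhdr{Exposure of an edge}
A directed edge $(u,v)$ is \emph{exposed} in a cascade if $t_u<t_v$, and an undirected edge is exposed if $t_u\ne t_v$. An edge that is never exposed leaves no trace. We therefore assume that for some $p\in(0,1]$, every $c$ and every set $F$ of edges of $G_c$,
\begin{equation}
\E\exp\bigl(-\#\{e\in F:\ e\text{ is exposed in cascade }c\}\bigr)\le e^{-p|F|}.
\label{eq:exposure}
\end{equation}

This is automatic in two settings. First, if the networks are undirected and connected, $\beta=1$, and each cascade has a source, then every edge is exposed and $p=1$. The sources may be arbitrary and $\varepsilon$ may be zero.

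Second, it holds for \emph{all} networks and all $\beta$ if $\varepsilon>0$ and the source is uniformly random or absent. Indeed, $F$ contains $j\ge|F|/(2\Delta)$ node-disjoint edges. Unless $v$ is the source, such an edge $(u,v)$ is exposed when the external source reaches $u$ but not $v$ by time $1$ and no transmission into $v$ has delay below $1$. These events are independent, with probability at least a constant $p_0>0$. The source spoils at most one of the $j$ edges, and does so with probability at most $1/2$. So the expectation is at most $(1-p_0/4)^j$.

\xhdr{Network evolution}
The sequence $(G_c)$ is \emph{$(L,R)$-local} if
\begin{itemize}
\item[(i)] whenever an edge is created, it stays for at least $L$ consecutive cascades;
\item[(ii)] the ends of each edge of $G_c$ are within distance $R$ in $G_{c'}$ whenever $\max(0,c-L)\le c'\le c$.
\end{itemize}
For example, (ii) holds with $R=2$ if each new edge closes a triangle with two edges of age at least $L$. Changes happen at unknown times, and every edge may be replaced every $L$ cascades. After $j$ such replacements, neighbors may have started at distance $R^j$. So $G_0$ alone soon says little about who is adjacent to whom.

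\xhdr{Network tracking problem}
Let $L\ge4$, and divide the cascades into consecutive \emph{blocks} of length $\ell=\lfloor L/2\rfloor$. Let $A_s$ be the network at the $\lceil\ell/2\rceil$-th cascade of block $s$, let $B_s$ be the union of the networks in that block, and set $A_0=B_0=G_0$.

By (i), any lifetime of an edge that meets a block contains its first or its last cascade. Hence $B_s$ has degrees at most $d:=2\Delta$, and each edge of $A_s$ is present in at least $\ell/2$ cascades of the block. By (ii),
\begin{equation}
\text{the ends of every edge of $B_s$ are within distance $R$ in $A_{s-1}$.}
\label{eq:local}
\end{equation}

After each block $s$, a tracker outputs a network. The output is \emph{correct at $v$} if its edges at $v$ include all those of $A_s$ and all belong to $B_s$. In particular, it is then exact at $v$ if the edges at $v$ did not change during the block.

\section{Proposed algorithm}
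\label{sec:proposed}

This section constructs the algorithm behind the following result.

\begin{theorem}
\label{thm:main}
Fix $\Delta,R,h,\varepsilon,p$ and $\delta>0$. There are constants $L_0$ and $b>0$, independent of $N$, such that the following holds for every $L\ge L_0$ and every $(L,R)$-local sequence satisfying Eq.~\eqref{eq:exposure}. Given $G_0$ and these parameters, Algorithm~\ref{alg:track}
\begin{itemize}
\item[(a)] is correct at $v$ after block $T$ with probability at least $1-e^{-bL}-1/N$, for every node $v$ and every $T\ge1$;
\item[(b)] processes the first $T$ blocks in time $L^{O(1)}(NT)^{1+\delta}$.
\end{itemize}
\end{theorem}

We charge unit time for an arithmetic operation and for an evaluation of Eq.~\eqref{eq:score} below. The letter $C$ denotes constants that depend only on $\Delta,R,h,\varepsilon,p$ and may change from line to line. We set $D=(2d)^{R+1}$.

\xhdr{Score of a parent set}
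Let $g(x)=x-\log(1+x)$. In cascade $c$, we score a set $S$ of at most $d$ proposed parents of $v$ by
\begin{equation}
\Phi_v^c(S)=\log\Bigl(1+\sum_{u\in S}\frac{h(t_v-t_u)}{1+\varepsilon}\Bigr)-\int_0^{t_v}\bigl[g(\lambda^S(t))-g(\varepsilon)\bigr]\,dt,
\label{eq:score}
\end{equation}
where the first term is omitted if $t_v=\infty$. That term has the form of the all-trees objective of \citet{multitree}. The integral penalizes parents that failed to infect $v$ earlier. Note that $\Phi_v^c(\emptyset)=0$ and $\Phi_v^c(S)\le C$.

Let $S_v^*$ be the true parent set, and let $X_v^c(S)$ count the nodes $u\in S\triangle S_v^*$ with $t_u<t_v$. The next lemma says that these discrepancies lower the score. It holds jointly over any set of nodes, however strongly their infection times are correlated.

\begin{lemma}
\label{lem:score}
There are constants $\mu,\kappa>0$ with the following property. Fix a cascade index $c$, a set $W$ of nodes, and sets $S_v\not\ni v$ of size at most $d$ for $v\in W$, such that no node lies in more than $D$ of them. Then
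\[
\E\exp\Bigl(\kappa\sum_{v\in W}\bigl[\Phi_v^c(S_v)-\Phi_v^c(S_v^*)+\mu X_v^c(S_v)\bigr]\Bigr)\le1 .
\]
\end{lemma}

\begin{proof}
Condition on the source and drop it from $W$, since its term is zero. Write $\lambda_v$ and $\lambda_v^*$ for the intensities given by $S_v$ and $S_v^*$. Both are at most $\bar\lambda=\varepsilon+d\sup h$. Put $\phi_v=\Phi_v^c(S_v)-\Phi_v^c(S_v^*)$ and $y_v=\sqrt{(1+\lambda_v)/(1+\lambda_v^*)}$. The true score is almost surely finite, because $\E\int_0^{t_v}\lambda_v^*\le1$.

Almost surely no two infections are simultaneous. Hence
\[
\exp\sum_{v\in W}\Bigl(\one\{t_v\le t\}\log y_v(t_v)-\int_0^{t\wedge t_v}\lambda_v^*(y_v-1)\Bigr)
\]
is the usual exponential local martingale of a multivariate counting process \citep{andersen}, and its mean is at most $1$. From $\log y\le y-1$ we get
\begin{equation}
\tfrac12\bigl(g(\lambda_v)-g(\lambda_v^*)\bigr)-\lambda_v^*(y_v-1)\ \ge\ \tfrac12(1+\lambda_v^*)(y_v-1)^2\ \ge\ \frac{(\lambda_v-\lambda_v^*)^2}{8(1+\bar\lambda)}.
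\label{eq:hellinger}
\end{equation}

Choose $\omega$ so that $a:=\int_0^\omega h^2/(8(1+\bar\lambda))$ is positive. Let $\rho_v$ be the first infection time in $S_v\triangle S_v^*$, and put $I_v=\one\{\rho_v<t_v\}$ and $U_v=(S_v\triangle S_v^*)\cup\{v\}$. Let $J_v$ indicate that $I_v=1$ and no node of $U_v$ is infected in $(\rho_v,\rho_v+\omega]$. If $J_v=1$, then $|\lambda_v(t)-\lambda_v^*(t)|=h(t-\rho_v)$ on that interval. So Eq.~\eqref{eq:hellinger} and Fatou's lemma give
\begin{equation}
\E\exp\sum_{v\in W}\bigl(\phi_v/2+aJ_v\bigr)\le1 .
\label{eq:first}
\end{equation}

It remains to replace $J_v$ by $I_v$. Let $\nu_v$ be the process that, when $I_v=1$, jumps from $0$ to $1$ at the first infection in $U_v$ during $(\rho_v,\rho_v+\omega]$. Its compensator $\pi_v$ is continuous and at most $\bar\pi=(3\Delta+1)\bar\lambda\omega$. Thus $(1-\nu_v)e^{\pi_v}$ is a bounded martingale. Choose $\eta>0$ with $1-\eta e^{\bar\pi}\ge(1+\eta)e^{-a}$, and set
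\[
M_v=1+\eta-\eta(1-\nu_v)e^{\pi_v}.
\]
This is a positive bounded martingale starting at $1$. Its final value is $1$ if $I_v=0$, is $1+\eta$ if $I_v=1$ and $J_v=0$, and is at least $1-\eta e^{\bar\pi}$ if $J_v=1$. In each case it is at least $(1+\eta)^{I_v}e^{-aJ_v}$.

We can color $W$ with $\chi=(3\Delta+1)(D+\Delta+1)$ colors so that the sets $U_v$ within each color are disjoint. The $M_v$ of one color have finite variation and no common jumps, so their product is a martingale. H\"older's inequality now gives
\[
\E\exp\Bigl(\frac1\chi\sum_{v\in W}\bigl[I_v\log(1+\eta)-aJ_v\bigr]\Bigr)\le1 .
\]
By Jensen's inequality, Eq.~\eqref{eq:first} also holds with its exponent divided by $\chi$. Combine the two bounds by Cauchy--Schwarz and use $X_v^c(S_v)\le3\Delta I_v$. The claim follows with $\kappa=1/(4\chi)$ and $\mu=2\log(1+\eta)/(3\Delta)$.
\end{proof}

\xhdr{Histories}
A \emph{history} is a sequence of networks $H=(H_0,\dots,H_T)$ with degrees at most $d$, such that $H_0=G_0$ and the ends of each edge of $H_s$ are within distance $R$ in $H_{s-1}$. We call a pair $x=(v,s)$ a \emph{site} of \emph{layer} $s$. We view $H$, $A=(A_s)$ and $B=(B_s)$ as sets of edges between sites of equal layer.

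The \emph{pool} $P_x(H)$ of $x=(v,s)$ consists of the nodes $u\ne v$ within distance $R$ of $v$ in $H_{s-1}$. A \emph{schedule} $\sigma$ over a pool is a list of at most $d$ pairs, each made of a node of the pool and an interval of cascades in block $s$. It proposes a parent set $\sigma_c$ for each cascade $c$ of the block, and its score is $\Phi_x(\sigma)=\sum_c\Phi_v^c(\sigma_c)$. A pool of size at most $D$ has at most $(D\ell^2+1)^d$ schedules.

We call a pool \emph{complete} if it contains all neighbors of $v$ in $B_s$. By (i), the true parent sets form a schedule $\sigma^*$ over any complete pool.

\xhdr{Objective function}
For each possible edge $e$ in each layer $s\ge1$, draw an independent threshold $\theta_e$ uniformly from $[p\ell/16,\,p\ell/8]$. Let $n_x(\sigma,H)$ count the pairs $(u,c)$ such that $u\in\sigma_c$, $t_u^c<t_v^c$, and $u$ is a parent of $v$ in $H_s$. With sums over layers $1,\dots,T$, define
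\begin{equation}
\Psi(H)=\sum_x\psi_x(H)-\mu\sum_{e\in H}\theta_e,\qquad
\psi_x(H)=\max_{\sigma\text{ over }P_x(H)}\bigl[\Phi_x(\sigma)+\mu\,n_x(\sigma,H)\bigr].
\end{equation}
An edge pays its threshold, earns a reward each time a schedule uses it, and enlarges the pools of the next layer. The empty schedule is always available, so $0\le\psi_x\le C\ell$.

\xhdr{Efficient optimization}
For a set $F$ of edges between sites, let $\Gamma(F)$ be the graph on sites formed by $F$ and all the \emph{vertical} edges $\{(v,s),(v,s+1)\}$. Put $r=2R+4$. A set of sites is \emph{linked in $F$} if it becomes connected when we join any two of its sites at distance at most $r$ in $\Gamma(F)$. A graph of maximum degree $z$ has at most $(ez)^j$ connected sets of size $j$ through a given vertex. So if $F$ has degrees at most $d$, at most $e^{Cj}$ linked sets of size $j$ contain a given site.

Let $\tau=\gamma\mu p\ell$ and $k_T=\lceil\xi\log(NT)\rceil$, where $\xi>0$ and $0<\gamma\le1/64$ are constants chosen below. A \emph{move} is a nonempty set $M$ of edges such that $H\triangle M$ is a history, the ends of $M$ form a set of at most $k_T$ sites that is linked in $H$, and
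\[
\Psi(H\triangle M)\ge\Psi(H)+\tau|M| .
\]

\begin{algorithm}[t]
\caption{Network tracking by revising the history\label{alg:track}}
\begin{algorithmic}
\REQUIRE $G_0$ and a stream of cascades
\STATE $H\leftarrow(G_0)$;
\FOR{each block $T=1,2,\dots$}
\STATE for each site $x$ of layer $T$, find a schedule $\hat\sigma^x$ over $P_x(H)$ that maximizes $\Phi_x$;
\STATE let $\hat m_{(u,v)}$ count the cascades $c$ with $u\in\hat\sigma^{(v,T)}_c$ and $t_u^c<t_v^c$ (add both directions if undirected);
\STATE accept every edge $e$ with $\hat m_e\ge\theta_e$;
\STATE append to $H$ the layer $H_T$ of accepted edges whose two ends each have at most $d$ accepted edges;
\WHILE{there is a move $M$}
\STATE $H\leftarrow H\triangle M$;
\ENDWHILE
\STATE output $H_T$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Through block $T$ we have $\Psi\le C\ell NT$. Appending a layer lowers $\Psi$ by at most $C\ell N$, and each move raises it by at least $\tau$. So there are $O(NT)$ moves in total.

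Write $k=k_T$. A site belongs to at most $e^{Ck}$ linked sets of size at most $k$. For each set, at most $e^{Ck}$ histories differ from $H$ only inside it, since layer by layer each site chooses at most $d$ edges into its pool. We can therefore search for a move at a given site in time $L^{O(1)}e^{Ck}\log(NT)$. The logarithm pays for storing the thresholds, which we draw on first use.

The result of this search depends on $H$ only within distance $Ck$ of the site in $\Gamma(H)$. We keep a queue of sites to search. After each move or new layer, we enqueue the sites within that distance of a changed site, and there are at most $e^{Ck}$ of them per changed site. We also enqueue all sites whenever $k_T$ increases, which happens at most $k$ times. The total time is $L^{O(1)}NTe^{Ck}\log(NT)$. Choosing $\xi=\delta/(2C)$ proves the claim.
\end{proof}

\section{Theoretical evaluation}
\label{sec:evaluation}

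We first prove Theorem~\ref{thm:main}(a). We then ask what is lost without locality or without the initial network.

\subsection{Accuracy of the tracker}

\xhdr{Signal and noise}
For a possible edge $e$ of layer $s\ge1$, let $m_e$ count the cascades of block $s$ in which $e$ is present and exposed, and let $w_e=\mu(m_e-\theta_e)$. Put $Y_e=\mu(p\ell/4-m_e)_+$ if $e\in A$, and $Y_e=0$ otherwise. For a site $x$ and a pool $P$, let $X_x(\sigma)=\sum_cX_v^c(\sigma_c)$ and
\[
Z_x(P)=\max_{\sigma\text{ over }P}\bigl[\Phi_x(\sigma)-\Phi_x(\sigma^*)+\mu X_x(\sigma)\bigr]_+ .
\]
Thus $Y_e$ measures a lack of exposure, and $Z_x$ measures how well a wrong schedule happens to fit. Note that $Z_x(P)$ increases with $P$.

Define $\zeta_x(H)=\psi_x(H)-\Phi_x(\sigma^*)-\mu n_x(\sigma^*,H)$. It depends on $H$ only through the pool of $x$ and the edges at $x$. Since $\sum_xn_x(\sigma^*,H)=\sum_{e\in H}m_e$, we have
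\begin{equation}
\Psi(H)=\sum_x\Phi_x(\sigma^*)+\sum_{e\in H}w_e+\sum_x\zeta_x(H),
\label{eq:decomp}
\end{equation}
and the first sum does not depend on $H$. Using $n_x(\sigma,H)\le n_x(\sigma^*,H)+X_x(\sigma)$, we also get
\begin{equation}
-C\ell\le\zeta_x(H)\le Z_x(P_x(H)),\qquad\text{and}\qquad \zeta_x(H)\ge0\ \text{ if $P_x(H)$ is complete.}
\label{eq:zeta}
\end{equation}

Call $e$ \emph{wanted} if $e\in A$ or $w_e\ge2\tau$, \emph{unwanted} if $e\notin A$ and $w_e\le-2\tau$, and \emph{soft} otherwise. The range of the thresholds gives three facts.
\begin{itemize}
\item Every edge outside $B$ is unwanted.
\item Every wanted edge has $w_e\ge2\tau-Y_e$.
\item Given the cascades, edges are soft independently, each with probability at most $64\gamma$.
\end{itemize}
An \emph{error} of $H$ is a wanted edge that is absent from one of its layers, or an unwanted edge that is present. A site is \emph{wrong} if it is an end of an error. Layer $0$ has no errors. The output is correct at every site that is not wrong.

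\xhdr{Clusters of errors}
A \emph{cluster} is a maximal set of wrong sites that is linked in $H\cap B$. It is linked in $H$, so the algorithm can find it. It is also linked in the fixed set $B$, so we can take union bounds over clusters. An error may join two nodes that are far apart in the current network. The next lemma shows that it still cannot join two clusters.

\begin{lemma}
\label{lem:cluster}
Let $H$ be a history.
\begin{itemize}
\item[(a)] The ends of an error lie in one cluster. So do any two wrong sites within distance $r$ in $\Gamma(H\cup A)$.
\item[(b)] If a site is within distance $j\le r$ of a wrong site $y$ in $\Gamma(H\cup A)$, then it is within distance $j$ of the cluster of $y$ in $\Gamma(B)$.
\end{itemize}
\end{lemma}

\begin{proof}
Every edge of $H\cup A$ outside $H\cap B$ is an error. Take a walk of length at most $r$ in $\Gamma(H\cup A)$ between two wrong sites, and delete its errors. Each remaining piece joins two wrong sites in $\Gamma(H\cap B)$. So the ends of the walk share a cluster, provided that the ends of each deleted error do.

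An error of layer $s$ belongs to $H$ or to $B$. By the definition of a history or by Eq.~\eqref{eq:local}, its ends are joined by a walk of length at most $R+2$ in $\Gamma(H\cup A)$ whose non-vertical edges lie in layer $s-1$. Induction on $s$ proves the first claim of (a), and the second follows.

For (b), follow a shortest path towards $y$ up to its first wrong site. This part of the path lies in $\Gamma(B)$, and by (a) it ends in the cluster of $y$.
\end{proof}

The \emph{scope} of $x=(v,s)$ consists of $x$ and the sites of layer $s-1$ within distance $R$ of $v$ in $H_{s-1}\cup A_{s-1}$. By Lemma~\ref{lem:cluster}, the scope meets at most one cluster, and that cluster is within distance $R+1$ of $x$ in $\Gamma(B)$. By Eq.~\eqref{eq:local}, if the pool of $x$ is incomplete, then its scope contains a wrong site of layer $s-1$.

\xhdr{Noise near a set of sites}
The pools depend on the data, so we need a bound that covers all of them. For a finite set $K$ of sites, let $K^+$ be the set of sites within distance $R+2$ of $K$ in $\Gamma(B)$. A \emph{detour} on $K$ is a set $F$ of edges with all ends in $K$ and degrees at most $d$, such that the ends of each edge of $F_s$ are within distance $R$ in $B_{s-1}\cup F_{s-1}$. Define
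\[
\noise(K)=\max_{\text{detours }F}\ \sum_{x\in K^+}Z_x\bigl(P_x(B\cup F)\bigr)+\sum_{e\text{ meeting }K^+}Y_e .
\]
Here and below, sums skip the layers in which their terms are undefined. The quantity $\noise(K)$ does not depend on the algorithm. We say that $K$ is \emph{closed} for $H$ if it contains every wrong site within distance $r$ of $K$ in $\Gamma(B)$. A closed set contains every cluster that comes within that distance.

\begin{lemma}
\label{lem:noise}
There is a constant $\kappa'>0$ such that $\E e^{\kappa'\noise(K)}\le\ell^{C|K|}$ for every fixed $K$. Moreover, if $K$ is closed for a history $H$, then every wrong site in the scope of a site of $K^+$ lies in $K$, and
\begin{equation}
\sum_{x\in K^+}Z_x(P_x(H))+\sum_{e\text{ meeting }K^+}Y_e\ \le\ \noise(K).
\label{eq:dominate}
\end{equation}
\end{lemma}

\begin{proof}
The pools of $B\cup F$ have size at most $D$, and each node lies in at most $D$ pools of a layer. Choosing edges layer by layer shows that there are at most $(2D+1)^{d|K|}$ detours.

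Bound $\exp(\kappa\max_F\sum_xZ_x)$ by a sum over the detour, the subset of $K^+$ on which $Z_x>0$, and one schedule for each site of that subset. There are at most $\ell^{C|K|}$ terms. Each has mean at most $1$, by Lemma~\ref{lem:score} and the independence of the cascades. Next, for any finite set $A'\subseteq A$, Eq.~\eqref{eq:exposure} gives
\[
\E\exp\sum_{e\in A'}Y_e/\mu\ \le\sum_{A''\subseteq A'}e^{p\ell|A''|/4}\,e^{-p\ell|A''|/2}\ \le\ 2^{|A'|}.
\]
Cauchy--Schwarz yields the first claim with $\kappa'=\min(\kappa,1/\mu)/2$.

Now let $K$ be closed and $x\in K^+$. A cluster that meets the scope of $x$ is within distance $2R+3$ of $K$ in $\Gamma(B)$, so it lies in $K$. Let $F$ be the set of edges of $H\setminus B$ with ends in $K$. Every path that defines $P_x(H)$ then lies in $B\cup F$, so $P_x(H)\subseteq P_x(B\cup F)$. Applied to $x\in K$, this shows that $F$ is a detour. Eq.~\eqref{eq:dominate} follows.
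\end{proof}

\xhdr{Repairing a cluster}
Let $M_Q$ be the set of errors in a cluster $Q$. We call $H$ \emph{stable} if $\Psi(H\triangle M_Q)<\Psi(H)+\tau|M_Q|$ for every cluster $Q$.

\begin{lemma}
\label{lem:repair}
For every cluster $Q$ of a history $H$, the set $H\triangle M_Q$ is a history. If $H$ is stable and $K$ is closed for $H$, then $H$ has at most $\noise(K)/\tau$ errors in $K$.
\end{lemma}

\begin{proof}
Let $H'=H\triangle M_Q$. At sites of $Q$ all edges of $H'$ belong to $B$, and at other sites nothing changes. So the degrees are at most $d$.

Say that $Q$ \emph{affects} $x$ if it meets the scope of $x$ in $H$. An unaffected site keeps its pool and its edges. If $x$ is affected, no site of that scope is wrong in $H'$. By Eq.~\eqref{eq:local}, the new pool of $x$ is then complete. The edges of $H'$ at $x$ belong to $B$, so they lead into this pool. Hence $H'$ is a history.

By Eqs.~\eqref{eq:decomp} and~\eqref{eq:zeta},
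\[
\Psi(H')-\Psi(H)\ \ge\ 2\tau|M_Q|-\sum_{e\in M_Q}Y_e-\sum_{x\text{ affected by }Q}Z_x(P_x(H)).
\]
If $H$ is stable, the two sums therefore add up to at least $\tau|M_Q|$. Different clusters in $K$ affect disjoint subsets of $K^+$. Sum over these clusters and apply Eq.~\eqref{eq:dominate}.
\end{proof}

\xhdr{Controlling the search}
The algorithm cannot tell repairs from other moves, and a move may create errors. We must show that no cluster grows too large to be repaired. Let $\soft(K)$ be the number of soft edges with both ends in $K$.

\begin{lemma}
\label{lem:search}
Suppose that the history is stable at the end of block $T-1$. Let $H^0$ be the history just after layer $T$ is appended. Let $U$ consist of the wrong sites of $H^0$ and the ends of all moves made in block $T$. Then every maximal subset $K$ of $U$ that is linked in $B$ satisfies
\begin{equation}
|K|\le C_1\,\ell\,\noise(K)/\tau^2+4\soft(K),
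\label{eq:bad}
\end{equation}
where $C_1$ depends only on $\Delta,R,h,\varepsilon,p$.
\end{lemma}

\begin{proof}
Call these maximal subsets the \emph{parts} of $U$, and write $\noise=\noise(K)$. Every site that is wrong at the end of block $T-1$ or during block $T$ lies in $U$. So $K$ is closed for all the histories involved.

\emph{Step 1: $H^0$ has at most $C\noise/\tau$ errors in $K$.}
Below layer $T$ this follows from Lemma~\ref{lem:repair}. A site of $K^+$ with an incomplete pool has an end of one of these errors in its scope, and each site lies in at most $C$ scopes. So at most $C\noise/\tau$ sites of $K^+$ have an incomplete pool in $H^0$.

Call a site $x$ of layer $T$ \emph{sound} if its pool is complete and $Z_x+\sum_{e\ni x}Y_e<\tau$, where $Z_x=Z_x(P_x(H^0))$. By Eq.~\eqref{eq:dominate}, at most $C\noise/\tau$ sites of $K^+$ are unsound. At a sound site $\Phi_x(\hat\sigma^x)\ge\Phi_x(\sigma^*)$, so $\mu X_x(\hat\sigma^x)\le Z_x$. If both ends $x,y$ of $e$ are sound, it follows that
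\[
\mu|\hat m_e-m_e|\le Z_x+Z_y<2\tau-Y_e .
\]
Such an edge is accepted if it is wanted, and rejected if it is unwanted.

An error of layer $T$ in $K$ therefore has an unsound end, or has an end $x$ with more than $d$ accepted edges. In the second case, one of these edges is outside $B$ and so has an unsound end. That end is within distance $R+2$ of $x$ in $\Gamma(H^0)$, and hence lies in $K^+$ by Lemma~\ref{lem:cluster}(b). Each unsound site accounts for at most $C$ errors in this way, which completes the step.

\emph{Step 2: different parts do not interact.}
Let $H$ be any history during block $T$. Take a path of length at most $r$ in $\Gamma(H)$ between two sites of $U$, and delete its edges outside $B$. The remaining pieces join sites of $U$ in $\Gamma(B)$. The ends of each deleted edge share a cluster, and hence a part. So the two sites lie in one part. In particular, each move lies within one part.

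A move changes $\zeta_x$ only if $x$ is within distance $R+1$ of one of its ends in $\Gamma(H)$. The first site of $U$ on such a path is reached within $\Gamma(B)$ and lies in the part of the move. So moves in $K$ change $\zeta_x$ only for $x\in K^+$. The sets $K^+$ of different parts are disjoint, since $r=2(R+2)$.

\emph{Step 3: the moves in $K$ are small in total.}
Let $H^1$ be the history at the end of block $T$. By Step 2 and Eq.~\eqref{eq:decomp},
\[
\tau\sum_{M\text{ in }K}|M|\ \le\sum_{e\text{ in }K}w_e\bigl(\one\{e\in H^1\}-\one\{e\in H^0\}\bigr)+\sum_{x\in K^+}\bigl(\zeta_x(H^1)-\zeta_x(H^0)\bigr).
\]
By Eqs.~\eqref{eq:zeta} and~\eqref{eq:dominate} and the count of incomplete pools, the last sum is at most $\noise+C\ell\noise/\tau$. In the sum over edges, an error of $H^0$ contributes at most $\mu\ell$, a soft edge at most $2\tau$, and any other edge at most $Y_e$. Since $\tau\le C\ell$, we obtain
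\[
\sum_{M\text{ in }K}|M|\le C\ell\noise/\tau^2+2\soft(K).
\]
Every site of $K$ is an end of an error of $H^0$ or of an edge in a move. Together with Step 1, this gives Eq.~\eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Call a set of sites \emph{bad} if it satisfies Eq.~\eqref{eq:bad}. A bad set of size $j$ has $\soft(K)\ge j/8$ or $\noise(K)\ge\tau^2j/(2C_1\ell)$. Soft edges belong to $B$, so by Lemma~\ref{lem:noise} a fixed set of size $j$ is bad with probability at most
\[
2^{dj}(64\gamma)^{j/8}+\ell^{Cj}\exp\bigl(-\kappa'(\gamma\mu p)^2\ell j/(2C_1)\bigr).
\]
At most $e^{Cj}$ sets of size $j$ through a given site are linked in $B$. Put $a=\max(1,3/\xi)$. Choose first $\gamma$ small and then $L_0$ large, so that for every $j\ge1$ the probability that one of these sets is bad is at most $e^{-aj}$.

Let $\mathcal E$ be the event that, for every $T$, no bad set of more than $k_T$ sites in layers $1,\dots,T$ is linked in $B$. It fails with probability at most
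\[
\sum_{T\ge1}NT\sum_{j>k_T}e^{-aj}\ \le\ \sum_{T\ge1}(NT)^{-2}\ \le\ 1/N .
\]

On $\mathcal E$, the history is stable after every block. This is clear for the initial history. If it holds after block $T-1$, then by Lemma~\ref{lem:search} every part of $U$ has at most $k_T$ sites. The same is then true of every cluster $Q$ at the end of block $T$. If $Q$ violated stability, $M_Q$ would be a move, and the loop would not have stopped.

Finally, suppose that $\mathcal E$ holds and $(v,T)$ is wrong at the end of block $T$. Let $K$ be the maximal set of wrong sites that contains it and is linked in $B$. Then $K$ is closed, and Lemma~\ref{lem:repair} gives $\noise(K)\ge\tau|K|/2$. By Lemma~\ref{lem:noise}, such a set exists with probability at most
\[
\sum_{j\ge1}e^{Cj}\ell^{Cj}e^{-\kappa'\tau j/2}\le e^{-bL}
\]
for some $b>0$, once $L_0$ is large enough.
\end{proof}

\subsection{Role of the assumptions}

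\xhdr{Replacing the initial network by a quiet period}
Suppose that $G_0$ is unknown but does not change during the first $m$ cascades. For each node, maximize the total score over all sets of at most $\Delta$ parents. Apply Lemma~\ref{lem:score} to single nodes and take a union bound. With probability $1-O(1/N)$, each maximizer $S$ has $\sum_cX_v^c(S)\le C\log N$.

By Eq.~\eqref{eq:exposure}, an edge is exposed fewer than $pm/2$ times with probability at most $e^{-pm/2}$. So if $m$ is a large multiple of $\log N$, keeping the edges with at least $pm/4$ estimated exposures recovers $G_0$ with probability $1-O(1/N)$. This takes polynomial time and is done only once.

\xhdr{Inference with unlimited computation}
If running time does not matter, we need no initial information, and we can allow some long-range edges. The proof is a description-length argument in the style of \citet{barron}.

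\begin{theorem}
\label{thm:cold}
Assume Eq.~\eqref{eq:exposure} and condition (i). Suppose that at most $J$ edges of $B_1,\dots,B_T$ violate Eq.~\eqref{eq:local}, counted once per block, where $J$ is known. From the first $T$ blocks, and without $G_0$, one can estimate all $T$ networks so that the expected fraction of sites at which the estimate is incorrect is at most
\[
\frac CL\Bigl(\log L+\frac{(N+J)\log(NT)}{NT}\Bigr).
\]
\end{theorem}

\begin{proof}
Generalize histories as follows. The layer $H_0$ is empty. A history comes with a set of at most $J+\Delta N$ extra pairs of sites, each within a layer and with degrees at most $d$. The ends of an extra pair are added to each other's pools, and every edge must lead into a pool. Let $H$ maximize $\Psi$ over these histories, and define errors with $\gamma=1/64$.

Correct all errors of $H$, and take $B_1$ and the violating edges as the extra pairs. The result lies between $A$ and $B$ in layers $1,\dots,T$, so it is a generalized history whose pools are all complete. Its objective is at most $\Psi(H)$. By Eqs.~\eqref{eq:decomp} and~\eqref{eq:zeta},
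\[
2\tau\cdot\#\{\text{errors of }H\}\le\sum_eY_e+\sum_xZ_x(P_x(H)).
\]
There are at most $(NT)^{C(N+J)}e^{CNT}$ generalized histories. The counting argument of Lemma~\ref{lem:noise} and Jensen's inequality bound the mean of the right side by $C(NT\log\ell+(N+J)\log(NT))$.
\end{proof}

For $J=0$ and a large constant $L$, a total of $O(\log N)$ cascades thus determines almost all of the history.

\xhdr{Locality is needed}
Both of our lower bounds use $f(t)=e^{-t}$, $\beta=1/100$, $\varepsilon=1$ and no source. There are $n=N/2$ known \emph{senders}, which have no parents. The other $n$ nodes are \emph{receivers}, whose parents are at most two senders.

Given the senders' times, the receivers' times are independent, with densities between $0.99^2e^{-t}$ and $1.02e^{-t}$. So the ratio of a receiver's conditional density to its marginal density lies in $[0.95,1.05]$. We write $\QQ$ for the law under which all infection times are independent with their true marginals. The following is a variant of the known static lower bounds.

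\begin{proposition}
\label{prop:lower}
Give each receiver one parent, using a uniformly random bijection. For large $n$, a method that sees $L$ cascades and names one parent per receiver is right for at most $3nL/\log_2n$ receivers, except with probability $2^{-n/2}$.
\end{proposition}

\begin{proof}
If the data are drawn from $\QQ$, independently of the bijection, then $j$ or more guesses are right with probability at most $\binom nj(n-j)!/n!=1/j!$. The likelihood ratio is at most $2^{nL}$. Take $j=\lceil3nL/\log_2n\rceil$, for which $j!\ge2^{3nL/2}$.
\end{proof}

Redrawing the bijection every $L$ cascades shows that tracking without (ii) needs $L=\Omega(\log N)$. The proposition also shows that a method which uses only the latest $o(\log N)$ cascades fails even on a static network.

\xhdr{A computational barrier without the initial network}
Let $N=2\cdot3^{I+1}$. Assign the senders to the even positions of $\mathbb Z_N$ and the receivers to the odd ones, uniformly at random. There are $I$ \emph{epochs} of $L$ cascades. In epoch $i=0,\dots,I-1$, the receiver at position $y$ has its parents at $y\pm3^i$. This sequence is $(L,3)$-local with $\Delta=2$ and satisfies Eq.~\eqref{eq:exposure}. Let $\PP$ be the law of the data.

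We use the low-degree framework \citep{hopkins,kunisky}. The \emph{record} of a node is the list of all its infection times. A statistic has \emph{degree} at most $q$ if it is a sum of square-integrable functions, each depending on at most $q$ records. This includes all polynomials of degree $q$. The \emph{advantage} of a statistic $\varphi$ is $\E_\PP\varphi/\sqrt{\E_\QQ\varphi^2}$.

\begin{theorem}
\label{thm:hard}
Fix $L$ and let $N$ grow.
\begin{itemize}
\item[(a)] Every statistic of degree $q\le N^{1/(8L+4)}$ has advantage $N^{O(1)}$.
\item[(b)] Withhold the last cascade of each epoch. Suppose that an estimator uses the other cascades, lists at most four senders per receiver and epoch, and finds a constant fraction of the edges in expectation. Then linear additional work gives a statistic with advantage $e^{\Omega(N)}$.
\end{itemize}
\end{theorem}

For large odd $L$, Theorem~\ref{thm:cold} applied with lifetime $L-1$ provides an estimator as in (b). So on this family the edges are identifiable, and they are easy to track from $G_0$. Yet finding them gives exponentially more advantage than any statistic of degree $N^{1/(8L+4)}$ has. Both parts of the theorem are unconditional. Reading them as hardness for \emph{all} efficient algorithms relies on the low-degree heuristic, and we do not claim that as a theorem. Withheld data are used in the same way by \citet{ding}, and the cycle count below resembles computations for correlated databases \citep{elimelech}.

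\begin{proof}
(a) Identify nodes with positions, and let $\Lambda$ be the likelihood ratio of this fixed assignment with respect to $\QQ$. Write its Hoeffding decomposition as $\Lambda=\sum_W\Lambda_W$, where $\Lambda_W$ depends only on the records in $W$ and has mean zero in each of them. All permutations below preserve the set of senders, and a bar denotes the average over them. Then $d\PP/d\QQ=\bar\Lambda$. By Cauchy--Schwarz, the advantage is at most $\sum_{|W|\le q}\|\bar\Lambda_W\|$, with norms in $L^2(\QQ)$.

\emph{Step 1: small sets carry little information.}
Call two positions \emph{adjacent in epoch $i$} if they differ by $\pm3^i$ or $\pm2\cdot3^i$. A pair is adjacent in at most one epoch. We claim that a set $W$ of $j$ positions contains at most $4j\log_2j$ adjacent pairs.

To see this, split $W$ by residue modulo $3$. Pairs of epoch $0$ join different classes, so there are at most four for each element outside the largest class. Each such element lies in a class of size at most $j/2$. Pairs of later epochs stay within a class, where we repeat the argument modulo $9$, and so on. Each element is charged at most $\log_2j$ times.

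In any one cascade, a position of $W$ that is adjacent to no other position of $W$ in that epoch is independent of the rest of $W$. After conditioning on the senders, each remaining position contributes a factor of at most $1.05$ to the likelihood ratio. The marginal likelihood ratio of the records in $W$ is thus at most $1.05^{8Lj\log_2j}\le j^{Lj}$. Since $\Lambda_W$ is an orthogonal projection of this ratio,
\[
\|\Lambda_W\|\le j^{Lj}.
\]
Different components of $W$ under adjacency have independent records. So $\Lambda_W$ is the product of the terms of its components, and it vanishes if a component is a single position.

\emph{Step 2: averaging over assignments.}
For a function $F$ of some records, let $[F]^2=\sum_\pi\langle F,\pi F\rangle$, summed over the permutations of its arguments. A permutation of all nodes contributes to $\|\bar\Lambda_W\|^2=\E_\pi\langle\Lambda_W,\pi\Lambda_W\rangle$ only if it maps $W$ to itself. Since $|W|\le\sqrt n$, each permutation of $W$ arises with probability at most $2n^{-|W|}$. Hence
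\[
\|\bar\Lambda_W\|\le\sqrt2\,n^{-|W|/2}\,[\Lambda_W].
\]

Split $W$ into the union $W'$ of its two-element components and the rest $W''$. The quantity $[F]^2$ is the number of permutations times the squared norm of the symmetrization of $F$. Adding $W''$ multiplies that number by at most $q^{|W''|}$, and symmetrizing over a larger group cannot increase the norm. Therefore
\[
[\Lambda_W]\le q^{|W''|/2}\,\|\Lambda_{W''}\|\,[\Lambda_{W'}]\le q^{(L+1/2)|W''|}\,[\Lambda_{W'}].
\]

\emph{Step 3: two-element components.}
In one cascade, the likelihood ratio of an adjacent pair lies in $[0.95,1.05]$. As an integral operator, it fixes the constants and has norm at most $1/20$ on functions of mean zero. The Hoeffding term of the pair is the $L$-th tensor power of this kernel, minus $1$. So it has operator norm at most $1/20$ and squared Hilbert--Schmidt norm at most $2^L$.

Each term of $[\Lambda_{W'}]^2$ overlays two perfect matchings of $W'$, and it is a product of traces, one for each cycle. A cycle that mixes epochs contributes zero. A cycle with $2j$ kernels contributes at most $z\,20^{-2j}$ in absolute value, where $z=400\cdot2^L$.

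On $2m$ points, each perfect matching arises from at most $2^mm!$ permutations. The sum of $z^{\#\text{cycles}}$ over all perfect matchings, overlaid on a fixed one, is $z(z+2)\cdots(z+2m-2)\le2^mm!\,(m+1)^z$. So if $W'$ has $m_i$ pairs of epoch $i$, then
\[
[\Lambda_{W'}]\le\prod_i10^{-m_i}\,m_i!\,(m_i+1)^z .
\]

\emph{Step 4: summation.}
A \emph{shape} is a component up to even translation. There are at most $n^m/m!$ ways to place $m$ components of one shape. There are four shapes of size two per epoch, and at most $2(4eI)^j$ shapes of size $j$. Summing over the multiplicities of all shapes gives
\[
\sum_{|W|\le q}\|\bar\Lambda_W\|\le\sqrt2\,\Bigl(\sum_{m\ge0}0.4^m(m+1)^z\Bigr)^{I}\exp\Bigl(2n\sum_{j\ge3}\bigl(4eI\,q^{L+1/2}n^{-1/2}\bigr)^j\Bigr).
\]
The first series converges to a constant that depends only on $L$, and $I=O(\log N)$. Since $q^{L+1/2}\le N^{1/8}$, the argument of the exponential is $O(I^3N^{-1/8})$. This proves (a).

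(b) In each withheld cascade, put $\chi_v=\one\{t_v\le1\}-\QQ(t_v\le1)$. Let $\Sigma$ be the sum of $\chi_u\chi_v$ over all epochs and all listed pairs of a sender $u$ and a receiver $v$.

Under $\PP$, condition on the assignment and on the other cascades. A true edge then contributes a fixed positive mean, and any other listed pair has mean zero. So $\E_\PP\Sigma\ge aNI$ for some constant $a>0$. Since $|\Sigma|\le2NI$, the event $\Sigma\ge aNI/2$ has $\PP$-probability at least $a/4$.

Under $\QQ$, condition on everything except the receivers' withheld times. Then $\Sigma$ is a sum of $nI$ independent bounded terms of mean zero. By Hoeffding's inequality, the same event has probability $e^{-\Omega(NI)}$. Its indicator is the required statistic.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have shown that the logarithmic number of cascades needed to infer a diffusion network has to be paid only once. After that, a locally rewiring network can be followed indefinitely, in almost linear time, even if all its edges are replaced within a constant number of cascades. Without a starting point the same network is still identifiable, but finding it meets a low-degree barrier.

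The constant $L_0$ in our proof is large, and we make no claim about practical performance. The analysis also assumes bounded degrees, a known transmission model, and an evolution that does not react to the cascades. It remains open whether an efficient tracker can handle networks that rewire in response to the cascades, or can tolerate as many long-range edges as Theorem~\ref{thm:cold} does.

\begin{thebibliography}{99}

\bibitem[Abrahao et~al.(2013)]{abrahao}
Abrahao, B., Chierichetti, F., Kleinberg, R., and Panconesi, A.
Trace complexity of network inference. In \emph{KDD}, 2013.

\bibitem[Andersen et~al.(1993)]{andersen}
Andersen, P.~K., Borgan, {\O}., Gill, R.~D., and Keiding, N.
\emph{Statistical Models Based on Counting Processes}. Springer, 1993.

\bibitem[Barron \& Cover(1991)]{barron}
Barron, A.~R. and Cover, T.~M.
Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4), 1991.

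\bibitem[Daneshmand et~al.(2014)]{daneshmand}
Daneshmand, H., Gomez-Rodriguez, M., Song, L., and Sch\"olkopf, B.
Estimating diffusion network structures: Recovery conditions, sample complexity \& soft-thresholding algorithm. In \emph{ICML}, 2014.

\bibitem[Ding et~al.(2025)]{ding}
Ding, J., Hua, Y., Slot, L., and Steurer, D.
Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv preprint, 2025.

\bibitem[Elimelech \& Huleihel(2023)]{elimelech}
Elimelech, D. and Huleihel, W.
Phase transitions in the detection of correlated databases. In \emph{ICML}, 2023.

\bibitem[Fawzi et~al.(2018)]{fawzi}
Fawzi, O., Grospellier, A., and Leverrier, A.
Efficient decoding of random errors for quantum expander codes. In \emph{STOC}, 2018.

\bibitem[Gomez-Rodriguez \& Sch\"olkopf(2012)]{multitree}
Gomez-Rodriguez, M. and Sch\"olkopf, B.
Submodular inference of diffusion networks from multiple trees. In \emph{ICML}, 2012.

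\bibitem[Gomez-Rodriguez et~al.(2010)]{netinf}
Gomez-Rodriguez, M., Leskovec, J., and Krause, A.
Inferring networks of diffusion and influence. In \emph{KDD}, 2010.

\bibitem[Gomez-Rodriguez et~al.(2011)]{netrate}
Gomez-Rodriguez, M., Balduzzi, D., and Sch\"olkopf, B.
Uncovering the temporal dynamics of diffusion networks. In \emph{ICML}, 2011.

\bibitem[Gomez-Rodriguez et~al.(2013)]{infopath}
Gomez-Rodriguez, M., Leskovec, J., and Sch\"olkopf, B.
Structure and dynamics of information pathways in online media. In \emph{WSDM}, 2013.

\bibitem[Hopkins(2018)]{hopkins}
Hopkins, S.~B.
\emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.

\bibitem[Kovalev \& Pryadko(2013)]{kovalev}
Kovalev, A.~A. and Pryadko, L.~P.
Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. \emph{Physical Review A}, 87, 2013.

\bibitem[Kunisky et~al.(2019)]{kunisky}
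Kunisky, D., Wein, A.~S., and Bandeira, A.~S.
Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv preprint, 2019.

\bibitem[Netrapalli \& Sanghavi(2012)]{netrapalli}
Netrapalli, P. and Sanghavi, S.
Learning the graph of epidemic cascades. In \emph{SIGMETRICS}, 2012.

\bibitem[Park \& Honorio(2016)]{park}
Park, K. and Honorio, J.
Information-theoretic lower bounds for recovery of diffusion network structures. arXiv:1601.07932, 2016.

\bibitem[Pouget-Abadie \& Horel(2015)]{pouget}
Pouget-Abadie, J. and Horel, T.
Inferring graphs from cascades: A sparse recovery framework. In \emph{ICML}, 2015.

\bibitem[Schulman(1996)]{schulman}
Schulman, L.~J.
Coding for interactive communication. \emph{IEEE Transactions on Information Theory}, 42(6), 1996.

\bibitem[Weng et~al.(2013)]{weng}
Weng, L. et~al.
The role of information diffusion in the evolution of social networks. In \emph{KDD}, 2013.

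\bibitem[Zhou et~al.(2010)]{zhou}
Zhou, S., Lafferty, J., and Wasserman, L.
Time varying undirected graphs. \emph{Machine Learning}, 80, 2010.

\end{thebibliography}

\end{document}
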